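# A short proof of the convergence rate of maximum likelihood in infinite dimensional parameter spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wong and Severini (1991) proved that, in a smooth model whose scores are bounded and have entropy $O(\varepsilon^{-1/\alpha})$ with $\alpha>1/2$, a consistent and sufficiently accurate approximate maximizer of the likelihood converges at the rate $n^{-\alpha/(2\alpha+1)}$. We give a self-contained proof that uses no empirical process inequality and no peeling. It rests on one algebraic identity, the Cauchy–Schwarz inequality and an induction on the scale. Only $L_2$ entropy with bracketing is needed, and the same argument gives their extension to unbounded scores, again for $\alpha>1/2$. We also give a short proof of their theorem on plug-in estimates of smooth functionals, with one of its hypotheses removed.

*Key words and phrases.* Maximum likelihood, convergence rate, bracketing entropy, Shtarkov integral, efficiency.

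## 1. Introduction

Consider independent observations $Y_1,\dots,Y_n$ from a law $P$ with density $p_{\phi_0}$ relative to a measure $\mu$, where $\phi_0$ belongs to a subset $\Phi$ of a linear space. Let $E$ and $E_n$ denote expectation under $P$ and under the empirical distribution. Put $l_\phi=\log p_\phi$ and $\gamma_n(\phi)=E_nl_\phi$. An estimate $\hat\phi_n$ is an *$\varepsilon_n$-MLE* if $\gamma_n(\hat\phi_n)\ge\sup_\Phi\gamma_n-\varepsilon_n$.

The main theorem of Wong and Severini (1991), hereafter WS, is their Theorem 2. It assumes a smooth model, a consistent $\hat\phi_n$, and bounded score functions whose $L_\infty$ entropy is $O(\varepsilon^{-1/\alpha})$ with $\alpha>1/2$. It concludes that the error in the Fisher norm is $O_p(n^{-\alpha/(2\alpha+1)})$ whenever $\varepsilon_n=o(n^{-2\alpha/(2\alpha+1)})$. Our aim is to prove this from first principles.

The idea is as follows. Write $\|\cdot\|_2$ for the norm of $L_2(P)$. To each nonnegative $f\in L_2(P)$ attach the random variable
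$$L_f=e^{n(1-\|f\|_2^2)}\prod_{i=1}^n f(Y_i)^2 .$$
Since $me^{1-m}\le1$ for $m\ge0$, we always have $EL_f\le1$. The rate follows from a bound on $E\sup_fL_f$ over a suitable class. If $0\le f\le b$, then
$$L_f^2=L_b\,L_{f^2/b}\,\exp\big(n\|b-f^2/b\|_2^2\big).\tag{1}$$
Take $b$ to be the upper end of a bracket. By (1) and the Cauchy–Schwarz inequality, the expected supremum over that bracket is controlled by the *square root* of the same quantity for the functions $f^2/b$. The map $f\mapsto f^2/b$ at most doubles the width of any bracket, so these functions form a class of the same kind. The square root outweighs the doubling exactly when $\alpha>1/2$.

We now compare this with earlier work. WS obtain their theorem from an inequality of Alexander (1984), which is proved by chaining. More general rate theorems were given by Birgé and Massart (1993), van de Geer (1993), Shen and Wong (1994) and Wong and Shen (1995). The standard proof today divides the parameter space into shells ("peeling") and applies a maximal inequality on each [van der Vaart and Wellner (1996), Sections 3.2 and 3.4]. That theory also underlies recent work such as Kaji (2026). The maximal inequality requires Bernstein's inequality and chaining. For $L_2$ brackets it also requires the adaptive truncation of Ossiander (1987); van de Geer and Lederer (2013) give a streamlined account. The offset processes of Liang, Rakhlin and Sridharan (2015) remove the peeling for squared error loss, but still use chaining for classes of this size.

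The closest work is that of Grünwald and Mehta (2019). They bound excess risk by the integral of the supremum of a family of exponentiated losses, a quantity introduced for likelihoods by Shtarkov (1987). Following Opper and Haussler (1999), they split this integral over the cells of a cover. We borrow both ideas. The difference lies in the treatment of a cell, where they use Talagrand's inequality and entropy bounds for empirical processes, and we use (1). Other bounds on the Shtarkov integral, based on chaining or Gaussian widths, are given by Cesa-Bianchi and Lugosi (2001), Mourtada (2023) and Jia, Polyanskiy and Rakhlin (2025). The exponential factor in $L_f$ is the usual device for densities that are not normalized, as in Silverman (1982). To our knowledge the recursion based on (1) is new. The rates themselves are not.

Section 2 states the results, which include the efficiency theorem of WS, their Theorem 5. Section 3 applies the same lemma to models without smoothness. Section 4 contains the proofs.

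## 2. Main results

### 2.1. Regularity conditions

Let $V$ be the span of $\Phi-\phi_0$ and put $u_n=\hat\phi_n-\phi_0$. The following conditions refer to a set $U_0\subset\Phi-\phi_0$, and we write $\Phi_0=\phi_0+U_0$.

**Condition C1.** The set $U_0$ is convex and symmetric, and each element of $V$ is a multiple of an element of $U_0$.

**Condition C2.** For $u,v\in U_0$ and $y$ outside a fixed null set, $(a,z)\mapsto l_{\phi_0+au+zv}(y)$ is twice continuously differentiable on $|a|+|z|\le1$, and differentiation commutes with $E$. The directional derivatives $l'_\phi[h]$ and $l''_\phi[h_1,h_2]$ are linear and bilinear on $V$. Moreover $El'_{\phi_0}[h]=0$ and
$$\langle h_1,h_2\rangle:=E\big(l'_{\phi_0}[h_1]\,l'_{\phi_0}[h_2]\big)=-El''_{\phi_0}[h_1,h_2].$$
The *Fisher norm* is $\|h\|=\langle h,h\rangle^{1/2}$.

**Condition C3.** $P(u_n\notin U_0)\to0$, and $\|u_n\|\to0$ in probability.

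**Condition C4.** There are nonnegative constants $c_0,\delta_1,\dots,\delta_4$, with $2\delta_1+\delta_2<1$ and $2\delta_3+\delta_4<1$, such that for $h_1,h_2\in V$ and $u\in U_0$,

(i) $\big|E\big(l'_{\phi_0+u}[h_1]\,l'_{\phi_0+u}[h_2]\big)-\langle h_1,h_2\rangle\big|\le c_0(\|h_1\|\|h_2\|)^{1-\delta_1}\|u\|^{1-\delta_2}$,

(ii) $\big|El''_{\phi_0+u}[h_1,h_2]+\langle h_1,h_2\rangle\big|\le c_0(\|h_1\|\|h_2\|)^{1-\delta_3}\|u\|^{1-\delta_4}$.

**Remarks.** (i) Conditions A1–A4 of WS imply C1–C4. There $U_0$ is the intersection of $\Phi-\phi_0$ with a small Fisher ball. Their A2 says that the combinations in C2 form smooth subfamilies of the model. This gives C2 and, by the triangle inequality, the convexity and symmetry of $U_0$. Their A1 places a small multiple of each element of $\Phi-\phi_0$ in $U_0$, which completes C1. Conditions C3 and C4 are their A3 and A4. The null set is understood not to depend on the directions, as it must be in WS also, since $u_n$ is random.

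(ii) Expectations and probabilities of nonmeasurable quantities are outer ones. When a function depends on $u_n$, the operator $E$ integrates over a new observation with $u_n$ held fixed.

### 2.2. Convergence rate

A *bracket* is a set $\{f:a\le f\le b\}$ with $a\le b$ in $L_2(P)$, and its *width* is $\|b-a\|_2$. Let $H(\varepsilon,\mathcal F)$ be the logarithm of the least number of brackets of width at most $\varepsilon$ that cover $\mathcal F$. Throughout,
$$\alpha>\tfrac12,\qquad q=2^{1/(2\alpha+1)},\qquad A=\frac{6}{2-q^2}.$$
The restriction on $\alpha$ says exactly that $q^2<2$.

**Basic Lemma.** *Let $\mathcal F$ be a class of nonnegative functions with $\|f\|_2\le1$. Suppose that, for some $c>0$, $H(\varepsilon,\mathcal F)\le c\varepsilon^{-1/\alpha}$ for all $\varepsilon>0$. Then*
$$E\sup_{f\in\mathcal F}L_f\le e^{An\delta^2},\qquad\text{where }\ \delta=(c/n)^{\alpha/(2\alpha+1)}.$$

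Let $S=\{l'_\phi[u]:\phi\in\Phi_0,\ u\in U_0\}$ be the class of scores.

**Theorem 1.** *Assume C1–C4. Suppose that $|s|\le M$ for all $s\in S$, and that $H(\varepsilon,S)\le c\varepsilon^{-1/\alpha}$ for all $\varepsilon>0$, where $\alpha>1/2$. Then the $\varepsilon_n$-MLE $\hat\phi_n$ satisfies*
$$\|\hat\phi_n-\phi_0\|^2=O_p\big(\varepsilon_n+n^{-2\alpha/(2\alpha+1)}\big).$$

**Remarks.** (i) A ball of radius $\varepsilon$ in the supremum norm is a bracket of width $2\varepsilon$. Hence Theorem 1 contains Theorem 2 of WS. The proof also gives the explicit finite sample bound (5) below.

(ii) As in WS, $l_\phi$ need not be a log density. Beyond differentiability along segments, C2 and C4 enter only through the two moment bounds (3). Other positive constants in those bounds would serve equally well.

Unbounded scores require only a small change in the proof.

**Theorem 2.** *Assume C1–C4, and let $D_n$ be measurable sets with $P(Y_1\notin D_n)=o(1/n)$. Suppose that $|s|\le M_n$ on $D_n$ for all $s\in S$, and that*
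$$H\big(\varepsilon,\{s1_{D_n}:s\in S\}\big)\le c_n\varepsilon^{-1/\alpha}\quad\text{for all }\varepsilon>0,$$
*where $M_n,c_n\ge1$ and $\alpha>1/2$. Then*
$$\|\hat\phi_n-\phi_0\|^2=O_p\big(\varepsilon_n+M_n(c_n/n)^{2\alpha/(2\alpha+1)}\big).$$

**Remark.** In the notation of Theorem 3 of WS, take $D_n=\{|y|\le k_n\}$, $M_n=O(n^{\beta r_0})$ and $c_n=O(n^{\beta r_1/\alpha})$. Under their condition on $\varepsilon_n$ we obtain
$$\|\hat\phi_n-\phi_0\|=O_p\big(n^{-\alpha/(2\alpha+1)+\beta(r_0/2+r_1/(2\alpha+1))}\big),$$
which is their conclusion with $r_0/2$ in place of $r_0$. Their condition (T2) is printed with $0<\alpha<\infty$, but their argument repeats that of their Theorem 2 and so needs $\alpha>1/2$. We make no claim for $\alpha\le1/2$.

### 2.3. Estimation of smooth functionals

Let $\rho:\Phi\to\mathbb R$. Suppose there are $v^*\in V$ and $w>0$ such that, for $u\in U_0$,
$$\rho(\phi_0+u)-\rho(\phi_0)=\langle v^*,u\rangle+O(\|u\|^{1+w})\quad\text{as }\|u\|\to0.\tag{2}$$
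This follows from the differentiability assumed in WS together with their condition (F2). The number $\|v^*\|^2$ is the information bound for estimating $\rho$.

**Theorem 3.** *Assume C1–C4 and (2), and let $\varepsilon_n=o(1/n)$. Suppose that*

(a) *$\|u_n\|=O_p(n^{-\tau})$, where $\tau(1+w)>1/2$ and $\tau(2-\delta_3-\delta_4)>1/2$;*

(b) $\sup_{\phi\in\Phi_0}|(E_n-E)l'_\phi[u_n]|=o_p(n^{-1/2})$;

(c) $\sup_{\phi\in\Phi_0}|(E_n-E)l''_\phi[v^*,u_n]|=o_p(n^{-1/2})$.

*Then*
$$\rho(\hat\phi_n)-\rho(\phi_0)=E_nl'_{\phi_0}[v^*]+o_p(n^{-1/2}).$$
*Moreover, let $h\in V$, $t_n\to t\in\mathbb R$ and $\phi_n=\phi_0+t_nh/\sqrt n$. Under sampling from $p_{\phi_n}$, the law of $\sqrt n\,(\rho(\hat\phi_n)-\rho(\phi_n))$ converges to $N(0,\|v^*\|^2)$.*

**Remark.** Hypotheses (a), (b) and (c) are (F1), (F3)(i) and (F3)(ii) of WS. Thus Theorem 3 gives their Theorem 5 without the hypothesis (F3)(iii).

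## 3. Examples

The examples of WS are covered by Theorems 1–3 through the same verifications. The following two use the Basic Lemma directly and need none of C1–C4.

**Example 1** (Hellinger rate). Suppose that $\{\sqrt{p_\phi}:\phi\in\Phi\}$ has bracketing entropy at most $c\varepsilon^{-1/\alpha}$ in $L_2(\mu)$, with $\alpha>1/2$. Put
$$d(\phi)^2=\int(\sqrt{p_\phi}-\sqrt{p_{\phi_0}})^2\,d\mu,\qquad f_\phi=\tfrac12\Big(1+\sqrt{p_\phi/p_{\phi_0}}\Big).$$
Averaging with the truth is a familiar step; compare Birgé and Massart (1993) and van de Geer (1993). The class $\{f_\phi\}$ inherits the entropy bound in $L_2(P)$. The parallelogram law gives $\|f_\phi\|_2^2\le1-d(\phi)^2/4$, and pointwise $f_\phi^2\ge\sqrt{p_\phi/p_{\phi_0}}$. Hence
$$n^{-1}\log L_{f_\phi}\ge\tfrac14d(\phi)^2+\tfrac12\big(\gamma_n(\phi)-\gamma_n(\phi_0)\big).$$
By the Basic Lemma and Markov's inequality, outside an event of probability at most $e^{-x}$,
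$$d(\hat\phi_n)^2\le2\varepsilon_n+4A(c/n)^{2\alpha/(2\alpha+1)}+4x/n .$$
This is the rate of Wong and Shen (1995) for entropy of power type.

**Example 2** (Monotone densities). Consider the nonincreasing densities on $[0,1]$ that are bounded by a fixed constant. Their square roots have bracketing entropy $O(1/\varepsilon)$ in $L_2[0,1]$ [van der Vaart and Wellner (1996), Theorem 2.7.5]. Example 1 gives the known rate $d(\hat\phi_n)=O_p(n^{-1/3})$ when $\varepsilon_n=O(n^{-2/3})$, although this class is not totally bounded in the supremum norm.

## 4. Technical proofs

**Proof of the Basic Lemma.** Fix $n$ and $\alpha$. Call $\delta>0$ *good* if the lemma holds for every class when $c=n\delta^{2+1/\alpha}$. We show that every $\delta\ge1$ is good, and that $\delta$ is good whenever $q\delta$ is. Since $q>1$, this suffices.

Because $H(\delta,\mathcal F)\le n\delta^2$, the class $\mathcal F$ is a union of at most $e^{n\delta^2}$ nonempty pieces, each contained in a bracket of width at most $\delta$. It is therefore enough to show, for each piece $\mathcal G$, that
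$$E\sup_{f\in\mathcal G}L_f\le e^{(A-1)n\delta^2}.$$
Let $b$ be the upper end of the bracket, so that $0\le f\le b$ and $\|b-f\|_2\le\delta$ for $f\in\mathcal G$. Recall that $EL_b\le1$.

*Suppose that $\delta\ge1$.* Then $\|b\|_2^2-\|f\|_2^2\le2\delta+\delta^2\le3\delta^2$, so $L_f\le e^{3n\delta^2}L_b$ on $\mathcal G$. The required bound follows because $A>4$.

*Suppose that $q\delta$ is good.* Define
$$Tg=\min(g^+,b)^2/b,$$
with $Tg=0$ where $b=0$. At each point, $Tg$ is a nondecreasing function of $g$ with Lipschitz constant 2. So $T$ maps any bracket into a bracket at most twice as wide, and
$$H(\varepsilon,T\mathcal G)\le H(\varepsilon/2,\mathcal F)\le2^{1/\alpha}c\,\varepsilon^{-1/\alpha}.$$
Also $0\le Tf\le f$, so $\|Tf\|_2\le1$ on $\mathcal G$. Replacing $c$ by $2^{1/\alpha}c$ replaces $\delta$ by $q\delta$. Therefore
$$E\sup_{f\in\mathcal G}L_{Tf}\le e^{Aq^2n\delta^2}.$$

For $f\in\mathcal G$ we have $b\cdot Tf=f^2$. Consequently $\|b\|_2^2+\|Tf\|_2^2=2\|f\|_2^2+\|b-Tf\|_2^2$, and these two equalities give the identity (1). Since $Tb=b$, we also have $\|b-Tf\|_2\le2\|b-f\|_2\le2\delta$. Thus
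$$L_f\le e^{2n\delta^2}\sqrt{L_b\,L_{Tf}}.$$
By the Cauchy–Schwarz inequality,
$$E\sup_{f\in\mathcal G}L_f\le e^{2n\delta^2}\Big(E\sup_{f\in\mathcal G}L_{Tf}\Big)^{1/2}\le e^{(2+Aq^2/2)n\delta^2}=e^{(A-1)n\delta^2}.\qquad\square$$

**Proof of Theorem 1.** For $u\in U_0$ and $0\le t\le1$, put $s_{t,u}=l'_{\phi_0+tu}[u]\in S$. By C4, both $Es_{t,u}^2$ and $-\frac{d}{dt}Es_{t,u}$ equal $\|u\|^2(1+o(1))$ as $\|u\|\to0$, uniformly in $t$. Also $Es_{0,u}=0$. Hence there is $\eta>0$ such that, on $U_\eta=\{u\in U_0:\|u\|\le\eta\}$,
$$Es_{t,u}^2\le2\|u\|^2,\qquad Es_{t,u}\le-\tfrac t2\|u\|^2.\tag{3}$$

Let $\lambda=1/\max(16,M)$ and
$$\mathcal F=\{e^{\lambda s/2}:\ s=s_{t,u},\ u\in U_\eta,\ \tfrac12\le t\le1\}.$$
Since $e^z\le1+z+z^2$ for $z\le1$, each $f=e^{\lambda s/2}$ in this class satisfies
$$\|f\|_2^2\le1+\lambda Es+\lambda^2Es^2\le1-\tfrac\lambda8\|u\|^2,\qquad\text{and so}\qquad \log L_f\ge n\lambda\big(\tfrac18\|u\|^2+E_ns\big).\tag{4}$$
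The map $z\mapsto e^{\min(\lambda z,1)/2}$ is nondecreasing with Lipschitz constant at most 1, so $H(\varepsilon,\mathcal F)\le H(\varepsilon,S)$. By the Basic Lemma and Markov's inequality, outside an event of probability at most $e^{-x}$ we have $\log L_f\le An\delta^2+x$ for all $f\in\mathcal F$.

Now suppose that $u_n\in U_\eta$. As in WS, apply the mean value theorem on the outer half of the segment from $\phi_0$ to $\hat\phi_n$. For some $t\in[\frac12,1]$,
$$\tfrac12E_ns_{t,u_n}=\gamma_n(\hat\phi_n)-\gamma_n(\phi_0+\tfrac12u_n)\ge-\varepsilon_n .$$
Substituting in (4) gives
$$\|u_n\|^2\le16\varepsilon_n+\frac8\lambda\Big(A(c/n)^{2\alpha/(2\alpha+1)}+\frac xn\Big),\tag{5}$$
except with probability at most $e^{-x}+P(u_n\notin U_\eta)$. The last term tends to zero by C3. $\square$

**Proof of Theorem 2.** Repeat the preceding proof with $M=M_n$, $c=c_n$ and $f=e^{\lambda s/2}1_{D_n}$. The inequality $f^2\le1+\lambda s+\lambda^2s^2$ still holds everywhere, because its right side is positive. This gives the first part of (4). The second part, and hence (5), holds when all the observations lie in $D_n$, an event whose probability tends to 1. Finally, $1/n\le(c_n/n)^{2\alpha/(2\alpha+1)}$. $\square$

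For Theorem 3 we need the usual expansion along a fixed line.

**Lemma 1.** *Assume C1, C2 and C4. If $h\in V$ and $z_n=O(n^{-1/2})$ is a real sequence, then*
$$\gamma_n(\phi_0+z_nh)-\gamma_n(\phi_0)=z_n\big\{E_nl'_{\phi_0}[h]-\tfrac12z_n\|h\|^2+o_p(n^{-1/2})\big\}.$$

**Proof.** Put $g_z=l'_{\phi_0+zh}[h]$. As $z\to0$, we have $g_z\to g_0$ almost everywhere by C2, and $Eg_z^2\to Eg_0^2$ by C4(i). Fatou's lemma applied to $2g_z^2+2g_0^2-(g_z-g_0)^2\ge0$ then gives $E(g_z-g_0)^2\to0$. By C4(ii), $Eg_z=-z\|h\|^2+o(z)$.

The left side of the assertion equals $z_nE_n(g_0+r_n)$, where $r_n=\int_0^1(g_{az_n}-g_0)\,da$. We have just seen that $Er_n^2\to0$ and $Er_n=-\frac12z_n\|h\|^2+o(n^{-1/2})$. Chebyshev's inequality gives $(E_n-E)r_n=o_p(n^{-1/2})$. $\square$

**Proof of Theorem 3.** We use the perturbation of WS, but compare likelihood values directly, in the manner of Shen (1997).

By C1, $v^*$ is a multiple of some $v\in U_0$; take $v=0$ if $v^*=0$. Let $z_n=\sqrt{\varepsilon_n}+1/n$, so that both $z_n$ and $\varepsilon_n/z_n$ are $o(n^{-1/2})$. By C3 we may assume that $u_n\in U_\eta$, with $\eta$ as in (3), whose derivation used only C1, C2 and C4. Put $G(a,z)=\gamma_n(\phi_0+au_n+zv)$. For large $n$, the definition of $\hat\phi_n$ gives
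$$
\begin{aligned}
\varepsilon_n&\ge G(1-z_n,z_n)-G(1,0)\\
&=\big[G(0,z_n)-G(0,0)\big]+\int_0^{1-z_n}\!\!\int_0^{z_n}\partial_a\partial_zG\,dz\,da-\int_{1-z_n}^1\partial_aG(a,0)\,da .
\end{aligned}\tag{6}
$$

By Lemma 1, the first term is $z_n\{E_nl'_{\phi_0}[v]+o_p(n^{-1/2})\}$.

In the second term the integrand is $E_nl''_{\phi_0+au_n+zv}[v,u_n]$. By (c) and C4(ii), it equals
$$-\langle v,u_n\rangle+O\big((\|u_n\|+z_n)^{2-\delta_3-\delta_4}\big)+o_p(n^{-1/2})$$
uniformly on the rectangle. The middle term is $o_p(n^{-1/2})$, by (a) and because $2-\delta_3-\delta_4>1$.

In the third term the integrand is $E_ns_{a,u_n}$. By (3) this is at most $(E_n-E)s_{a,u_n}$, which is uniformly $o_p(n^{-1/2})$ by (b).

Divide (6) by $z_n$ and note that $z_n\langle v,u_n\rangle=o_p(n^{-1/2})$. We obtain
$$E_nl'_{\phi_0}[v]-\langle v,u_n\rangle\le o_p(n^{-1/2}).$$
The same holds for $-v$, so $\langle v^*,u_n\rangle=E_nl'_{\phi_0}[v^*]+o_p(n^{-1/2})$. Together with (2) and (a), this proves the first assertion.

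For the second we use Le Cam's third lemma [van der Vaart (1998), Example 6.7]. It states that if, under $P_n$, the pair $(X_n,\log dQ_n/dP_n)$ is asymptotically normal with means $(0,-\sigma_2^2/2)$, variances $(\sigma_1^2,\sigma_2^2)$ and covariance $\sigma_{12}$, then $X_n$ converges in law to $N(\sigma_{12},\sigma_1^2)$ under $Q_n$.

Let $P_n$ and $Q_n$ be the laws of the sample under $\phi_0$ and $\phi_n$, and let $X_n=\sqrt n\,(\rho(\hat\phi_n)-\rho(\phi_0))$. By Lemma 1,
$$\log\frac{dQ_n}{dP_n}=t\sqrt n\,E_nl'_{\phi_0}[h]-\tfrac12t^2\|h\|^2+o_p(1).$$
By the first assertion and the central limit theorem, Le Cam's lemma applies with $\sigma_1^2=\|v^*\|^2$ and $\sigma_{12}=t\langle v^*,h\rangle$. By (2), $\sqrt n\,(\rho(\phi_n)-\rho(\phi_0))\to t\langle v^*,h\rangle$. Subtracting this from $X_n$ completes the proof. $\square$
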